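\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title[Critical potentials for semi-discrete stochastic parabolic operators]{Optimal integrability of the potential for the $\phi$-null controllability of semi-discrete stochastic parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 93B07, 60H15, 65M06, 42B20}
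\keywords{Semi-discrete stochastic parabolic equations, critical potentials, Carleman estimate, Fourier restriction, controllability.}

\begin{abstract}
We study the finite-difference semi-discretization of a stochastic parabolic equation in the unit cube of $\R^n$, $n\ge2$, with Dirichlet conditions, a fixed diagonal Lipschitz principal part and bounded convection. One control is localized and acts in the drift, and the other acts on the whole mesh in the noise term. We prove that $\phi$-null controllability holds uniformly for adapted potentials with paths in any given ball of $L^r(0,T;L^p_h)$ if $p>n/2$ and $2/r+n/p\le2$. For all other exponents this is false, already for the Laplacian. If $n\geq 3$, potentials that are small in $L^\infty(0,T;L_h^{n/2,\infty})$ are also allowed. In the positive results $\phi(h)=e^{-c/h^2}$, and this power of $h$ is optimal for general control regions. The main tool is a semi-discrete Carleman estimate in scale-invariant norms.
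\end{abstract}
\maketitle

\section{Introduction}

Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\mathbb P)$ be a probability space equipped with the augmented filtration of a real Brownian motion $B$. Coefficients and controls are always progressively measurable. Fix $T>0$, $n\ge2$, $G\triangleq(0,1)^n$ and a nonempty open set $G_0\subset G$, whose indicator function is denoted by $\chi$. We are interested in the spatial discretization of the Dirichlet problem for
\begin{equation}\label{eq:cont}
dy-\sum_{i=1}^n(\gamma_iy_{x_i})_{x_i}dt=\Big(\sum_{i=1}^n(a_{1i}y)_{x_i}+a_2y+\chi u\Big)dt+(a_3y+v)\,dB(t).
\end{equation}
Here $(u,v)$ is the control, and the $\gamma_i$ are deterministic Lipschitz functions of $x$ with $\gamma_0^{-1}\le\gamma_i\le\gamma_0$ and $|\nabla\gamma_i|\le\gamma_0$.

Null controllability with two controls goes back to Tang and Zhang \cite{TZ}, who allow potentials bounded in $L^p(G)$ with $p\ge n$, $p>2$. For the deterministic heat equation, $L^2$ Carleman estimates reach $p>2n/3$, and Le Balc'h and Thabouti \cite{LT} recently obtained $p>(n+1)/2$ for time-independent potentials. In the theory of local unique continuation the limiting exponent is $n/2$; see \cite{JK,KRS} for elliptic and \cite{Es,EV,KT} for parabolic operators.

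We now describe the discrete setting, which is that of Lecaros, P\'erez and Prado \cite{LPP}. Let $h\triangleq1/(N+1)$ with $N\in\mathbb N$, and let $\M\triangleq G\cap h\Z^n$. Functions on $\M$ are extended by zero unless stated otherwise. We write
\[
f^{\pm i}(x)\triangleq f(x\pm\tfrac h2e_i),\qquad A_if\triangleq\tfrac12(f^{+i}+f^{-i}),\qquad D_if\triangleq\tfrac1h(f^{+i}-f^{-i}),\qquad Lf\triangleq\sum_{i=1}^nD_i(\gamma_iD_if).
\]
Every mesh, shifted or not, carries the measure that gives mass $h^n$ to each node. The norm of the corresponding space $L^q_h$ is $|\cdot|_q$, the inner product is $(\cdot,\cdot)$, and $|Df|_2^2\triangleq\sum_i|D_if|_2^2$. The space-time $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. In the absence of a boundary, $A_i$ is symmetric and $D_i$ is antisymmetric. The product rule reads
\begin{equation}\label{eq:product}
D_i(fg)=D_if\,A_ig+A_if\,D_ig.
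\end{equation}
The semi-discrete version of \eqref{eq:cont} is
\begin{equation}\label{eq:system}
dy-Ly\,dt=\Big(\sum_{i=1}^nA_iD_i(a_{1i}y)+a_2y+\chi u\Big)dt+(a_3y+v)\,dB(t)\ \text{ in }(0,T)\times\M,\qquad y(0)=y_0.
\end{equation}

This system need not be null controllable. Take $\gamma_i=1$ and $a_{1i}=a_2=a_3=0$. Let $\Psi(ih,jh)$ equal $(-1)^i$ if $i=j$ and $0$ otherwise. Then $y_0=\Psi(x_1,x_2)\prod_{i\ge3}\sin(\pi x_i)$ is an eigenfunction of $-L$, with eigenvalue at most $4h^{-2}+(n-2)\pi^2$. If $G_0$ misses the hyperplane $\{x_1=x_2\}$, the controls have no effect on $\E(y(t),y_0)$, so that
\begin{equation}\label{eq:kavian}
\E|y(T)|_2^2\ge e^{-8T/h^2-2(n-2)\pi^2T}|y_0|_2^2 .
\end{equation}
This is Kavian's example \cite{Zu}, adapted to stochastic equations in \cite{LPP}. It leads to the following notion.

\begin{definition}\label{def}
For each $h$, let $\mathcal A_h$ be a set of coefficients $(a_1,a_2,a_3)$ and let $\phi(h)>0$. System \eqref{eq:system} is \emph{$\phi$-null controllable uniformly on $\mathcal A_h$} if there are $C,h_0>0$ with the following property. For $h\le h_0$, all coefficients in $\mathcal A_h$ and all $y_0\in L^2_h(\M)$, some pair $(u,v)$ satisfies
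\[
\E\|u\|^2+\E\|v\|^2\le C|y_0|_2^2,\qquad \E|y(T)|_2^2\le C\phi(h)|y_0|_2^2 .
\]
\end{definition}

For deterministic equations this property is known with $\phi(h)=e^{-c/h^2}$ for autonomous operators \cite{BHL}, and with $\phi(h)=e^{-c/h}$ for bounded time-dependent potentials \cite{BL}. Fully discrete schemes with bounded potentials are treated in \cite{LW1}. For stochastic equations in one dimension we refer to \cite{Zh,LW2}. In arbitrary dimension, \cite{LPP} obtains a remainder of order $e^{-c/h}$. By means of a discrete Sobolev inequality, it also admits potentials bounded in $L^\infty(0,T;L^p_h)$ with $p\ge n$, $p>2$. The sequel \cite{LPP2} covers bounded convection and globally Lipschitz nonlinearities. To our knowledge, the condition of \cite{LPP} is the weakest one on the potential for which a mesh-uniform result is available when $n\geq2$.

It is natural to ask how much integrability is really needed. The continuous theory does not settle this, since unique continuation fails on the mesh. The answer is as follows.

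\begin{theorem}\label{thm:main}
Let $1\le p,r\le\infty$ and $M>0$. Let $\mathcal A_h$ consist of the coefficients such that, almost surely, $|a_{1i}|,|a_3|\le M$ and $\|a_2\|_{L^r(0,T;L^p_h)}\le M$.
\begin{enumerate}
\item[(i)] If $p>n/2$ and $2/r+n/p\le2$, then \eqref{eq:system} is $\phi$-null controllable uniformly on $\mathcal A_h$, with $\phi(h)=e^{-c/h^2}$ for some $c>0$.
\item[(ii)] If $n\ge3$ and $(r,p)=(\infty,n/2)$, the same holds when $M$ is small enough in terms of $n,G_0,\gamma_0$. If $\gamma_i=1$ and $M\ge2n+1$, the property fails for every bounded $\phi$.
\item[(iii)] For all remaining $(n,r,p)$, and $\gamma_i=1$, the property fails for every $M>0$ and every bounded $\phi$.
\end{enumerate}
\end{theorem}

By \eqref{eq:kavian}, the power $h^{-2}$ cannot be improved for general $G_0$. We shall prove somewhat more than (i) and (ii). Call $p$ \emph{admissible} if $n/2<p\le\infty$, or if $p=n/2$ and $n\ge3$. For such $p$, define $r_p\in[1,\infty]$ by $2/r_p+n/p=2$, and set
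\[
|V|_p^*\triangleq\begin{cases}|V|_p,&p>n/2,\\ \sup_{\nu>0}\nu\,\big(\operatorname{meas}\{|V|>\nu\}\big)^{2/n},&p=n/2,\end{cases}
\qquad [V]_p\triangleq\big\|\,|V(t)|_p^*\,\big\|_{L^{r_p}(dt)} .
\]
Thus the weak Lebesgue space $L_h^{n/2,\infty}$ is used at the endpoint. Theorem \ref{thm:control} is stated in terms of $[a_2]_p$ and $[a_3^2]_p$.

\begin{remark}
Consider $a_2=\kappa(|x-X(t)|+h)^{-\theta}$, where $X$ is any progressively measurable process in $\R^n$. The result of \cite{LPP} applies when $0<\theta<1$, which excludes a Coulomb singularity. Theorem \ref{thm:control} applies for all $\theta<2$ and all $\kappa\in\R$. If $n\ge3$, it also applies to the moving inverse-square potential $\theta=2$ with $|\kappa|$ small.
\end{remark}

The quantities $[V]_p$ are those for which the energy estimate is uniform in $h$. This comes from the following transcription of classical inequalities.

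\begin{lemma}\label{lem:sobolev}
For admissible $p$, any function $V$ on $h\Z^n$ and any $f\in L^2_h(h\Z^n)$,
\[
\int|V||f|^2\le C(n,p)\,|V|_p^*\,|f|_2^{2/r_p}|Df|_2^{2-2/r_p}.
\]
\end{lemma}

Section \ref{sec:carleman} contains the Carleman estimate. In Section \ref{sec:control} we deduce observability and controllability and construct the counterexamples. One of them shows that, for $p<n/2$, the result fails even if the free dynamics is a contraction. Section \ref{sec:remarks} contains some final comments. Appendices \ref{app:restriction}, \ref{app:cross} and \ref{app:energy} contain, respectively, the restriction estimates, the computation of the cross-product, and the proofs of Lemma \ref{lem:sobolev} and of the energy estimate.

\section{The semi-discrete Carleman estimate in critical norms}\label{sec:carleman}

Odd reflection in the faces of $G$ will turn solutions on $\M$ into solutions on the periodic mesh $\T_h\triangleq h\Z^n/2\Z^n\subset\T\triangleq\R^n/2\Z^n$. We therefore work on $\R\times\T_h$, with the $\gamma_i$ extended evenly. We regard $G_0$ as a subset of $\T$.

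\textbf{Assumption:} The function $\psi\in C^\infty(\T;[0,1])$ has no critical point outside $G_0$.

As in \cite{FI}, one obtains such a function by moving the critical points of a Morse function into $G_0$ with a diffeomorphism. For $\lambda,\tau\ge1$ we set
\begin{equation}\label{eq:weight}
\varphi\triangleq e^{\lambda\psi},\qquad\Phi(t,x)\triangleq\tau\varphi(x)+g(t),\qquad\text{where } g\in C^2(\R),\quad|g'|\le\tau^2,\quad|g''|\le\tau^3,
\end{equation}
and
\[
P\triangleq e^{\Phi}(\partial_t-L)e^{-\Phi},\qquad\|w\|_Y^2\triangleq\tau^{3/2}\|w\|^2+\tau^{-1/2}\|Dw\|^2 .
\]
The norm dual to $\|\cdot\|_Y$ is denoted by $\|\cdot\|_{Y'}$. Note that $\|F\|_{Y'}\le\tau^{-3/4}\|F\|$.

\begin{theorem}\label{thm:carleman}
Let $p$ be admissible. There are $\lambda,\tau_0,\varepsilon_0,C>0$, depending only on $n,p,G_0,\gamma_0$, such that the following holds for $\tau_0\le\tau\le\varepsilon_0/h$ and $g$ as in \eqref{eq:weight}. Let $m\ge0$ be a function on $\R\times\T_h$ with $[m^2]_p\le1$. Let $w$ be absolutely continuous and compactly supported in time, and suppose that $Pw=mf+F$ with $f,F\in L^2$. Then
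\begin{equation}\label{eq:carleman}
\|mw\|+\|w\|_Y\le C\big(\|f\|+\|F\|_{Y'}+\tau^{3/4}\|\chi w\|\big).
\end{equation}
\end{theorem}

\begin{remark}
The plan of combining an $L^2$ Carleman estimate with parametrices on small boxes is taken from Koch and Tataru \cite{KT}. The use of Fourier restriction for Carleman estimates is classical \cite{KRS}. Two features are specific to the mesh. First, the level sets of the discrete Laplacian can contain flat pieces, and $\Psi$ lives on such a level set. The condition $\tau h\le\varepsilon_0$ keeps us on curved ones. Second, the imaginary part of the conjugated symbol is not linear, so a Galilean change of variables does not remove it. This matters at $p=n/2$, and it is handled by Lemma \ref{lem:restriction}(b).
\end{remark}

The proof occupies the rest of this section. We split $P$ in Section \ref{sub:conj} and treat the case $m=0$ in Section \ref{sub:cross}. We invert an operator with constant coefficients in Section \ref{sub:frozen} and conclude in Section \ref{sub:patch}.

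\subsection{Conjugated operator}\label{sub:conj}
Put $\sigma_i\triangleq\tau D_i\varphi$ and
\[
c_i\triangleq\gamma_i\cosh(h\sigma_i),\qquad\beta_i\triangleq\gamma_i\frac{\sinh(h\sigma_i)}h,\qquad E(t,x)\triangleq g'(t)+\frac2{h^2}\sum_iA_i(c_i-\gamma_i).
\]
We have $\Phi(t,x)-\Phi(t,x\pm he_i)=\mp h\sigma_i^{\pm i}(x)$. This gives the exact decomposition
\begin{equation}\label{eq:split}
P=\partial_t+K_\beta+S,\qquad Sw\triangleq-\sum_iD_i(c_iD_iw)-Ew,
\end{equation}
where, with $\operatorname{div}\beta\triangleq\sum_jD_j\beta_j$,
\begin{equation}\label{eq:K}
K_\beta w\triangleq\frac1h\sum_j\big(\beta_j^{+j}\,w(\cdot+he_j)-\beta_j^{-j}\,w(\cdot-he_j)\big)=2\sum_jA_j(\beta_jD_jw)+(\operatorname{div}\beta)w.
\end{equation}
The operator $S$ is symmetric and $K_\beta$ is antisymmetric.

\subsection{The cross-product and the $L^2$ estimate}\label{sub:cross}
This step is a variant of the estimates in \cite{BL,LPP}. We include it because our weight is different and because we need a source term in $Y'$. Let
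\[
s\triangleq\tau\lambda\varphi,\qquad\rho\triangleq\sum_i\gamma_i|\partial_i\psi|^2,\qquad J(w)\triangleq\iint s^3w^2+\sum_i\iint s|D_iw|^2 .
\]
The next lemma is proved in Appendix \ref{app:cross}.

\begin{lemma}\label{lem:cross}
There is $C_1$, independent of $\lambda$, such that for $\tau\ge\tau_0(\lambda)$, $\tau h\le\varepsilon_0(\lambda)$ and $w\in H^1(\R;L^2_h(\T_h))$,
\begin{align*}
2\langle Sw,\partial_tw+K_\beta w\rangle&\ge4\lambda\iint\rho^2s^3w^2-\tfrac12\|Sw\|^2-C_1J(w),\\
J(w)&\le C_1\iint s^3w^2+C_1\tau^{-1}\|Sw\|^2 .
\end{align*}
\end{lemma}

If also $\tau\ge4C_1^2$, it follows that
\[
\|Pw\|^2\ge\tfrac14\|Sw\|^2+\iint(4\lambda\rho^2-C_1^2)s^3w^2 .
\]
Fix $\lambda$ so that $4\lambda\rho^2\ge C_1^2+1$ outside $G_0$. From now on constants may depend on $\lambda$. We obtain $J(w)\le C\|Pw\|^2+C\tau^3\|\chi w\|^2$, and hence
\begin{equation}\label{eq:L2}
\|w\|_Y\le C\big(\tau^{-3/4}\|Pw\|+\tau^{3/4}\|\chi w\|\big).
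\end{equation}
After decreasing $\varepsilon_0$, the coefficients satisfy
\begin{equation}\label{eq:coef}
\gamma_0^{-1}\le c_i\le2\gamma_0,\quad|\nabla c_i|\le C_0,\quad|\beta|+|\nabla\beta|\le C_0\tau,\quad|E|+|\nabla E|\le C_0\tau^2,\quad|\partial_tE|\le\tau^3 .
\end{equation}

\begin{lemma}\label{lem:dual}
For $w\in H^1(\R;L^2_h(\T_h))$ we have $\|w\|_Y\le C(\|Pw\|_{Y'}+\tau^{3/4}\|\chi w\|)$.
\end{lemma}

\begin{proof}
Let $w_1\in H^1(\R;L_h^2)$ solve $\partial_tw_1-\sum_iD_i(c_iD_iw_1)+\tau^2w_1=Pw$. Testing with $w_1$ gives $\|w_1\|_Y\le C\tau^{-1/2}\|Pw\|_{Y'}$. Moreover $P(w-w_1)=(\tau^2+E-K_\beta)w_1$, so
\[
\|P(w-w_1)\|\le C(\tau^2\|w_1\|+\tau\|Dw_1\|)\le C\tau^{5/4}\|w_1\|_Y\le C\tau^{3/4}\|Pw\|_{Y'} .
\]
It remains to apply \eqref{eq:L2} to $w-w_1$.
\end{proof}

\subsection{The operator with frozen coefficients}\label{sub:frozen}
In this subsection we work on $\R\times h\Z^n$, and $c_i\in[\gamma_0^{-1},2\gamma_0]$, $\beta_j$ and $E$ are constants. A function of $\xi\in[-\pi/h,\pi/h]^n$ is identified with the Fourier multiplier that it defines. The operator \eqref{eq:split} becomes $\partial_t+\alpha+ib$, where
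\[
\alpha(\xi)\triangleq\frac4{h^2}\sum_jc_j\sin^2\frac{h\xi_j}2-E,\qquad b(\xi)\triangleq\frac2h\sum_j\beta_j\sin(h\xi_j).
\]
For $E>0$ and $|\nu|\le E/2$, equip $\Sigma_\nu\triangleq\{\alpha=\nu\}$ with the measure $(2\pi)^{-n}|\nabla\alpha|^{-1}dS$. Let $R_\nu f$ be the restriction to $\Sigma_\nu$ of $\hat f(\xi)=h^n\sum_xf(x)e^{-ix\cdot\xi}$, and put $U_\nu(t)\triangleq R_\nu^*e^{-itb}R_\nu$. The following lemma is proved in Appendix \ref{app:restriction}.

\begin{lemma}\label{lem:restriction}
There is $\varepsilon_1=\varepsilon_1(n,\gamma_0)>0$ with the following property. Let $1\le p_1<(n+1)/2$ and $2/q_1=1-1/p_1$. There are $C,\theta>0$, depending only on $n,\gamma_0,p_1$, such that for $0<E\le\varepsilon_1h^{-2}$, $|\nu|\le E/2$, $\beta\in\R^n$ and $t\in\R$,
\begin{enumerate}
\item[(a)] $\|R_\nu\|^2_{L_h^{q_1'}\to L^2(\Sigma_\nu)}\le CE^{\frac n{2p_1}-1}$;
\item[(b)] $\|U_\nu(t)-U_0(t)\|_{L_h^{q_1'}\to L_h^{q_1}}\le CE^{\frac n{2p_1}-1}(|\nu|/E)^\theta$.
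\end{enumerate}
\end{lemma}

Set $\mu\triangleq\tau^{3/2}$, $\Lambda\triangleq|\alpha|+\mu$ and $\sgn0\triangleq1$. We move the symbol away from zero by considering $\partial_t+\alpha+ib+\mu\sgn\alpha$. The inverse $\G$ of this operator is the convolution in time with
\[
\G(t)\triangleq\sgn(t)\,\mathbf 1_{\{\sgn\alpha=\sgn t\}}\,e^{-|t|\Lambda-itb}.
\]
It maps real functions to real functions.

\begin{proposition}\label{prop:frozen}
Let $p$ be admissible, $|E|\le C_0\tau^2$, $C_0(\tau h)^2\le\varepsilon_1$ and $[m^2]_p\le1$. Then $w=\G(mf+F)$ satisfies
\[
\|mw\|+\|w\|_Y\le C(\|f\|+\|F\|_{Y'}).
\]
\end{proposition}

\begin{proof}
The symbol of $-\sum_jD_j^2$ is comparable to $\alpha+E$, and $\tau^{-1/2}|E|\le C_0\mu$. Hence $\|w\|_Y\le C\|\Lambda^{1/2}w\|$ and, by duality, $\|\Lambda^{-1/2}F\|\le C\|F\|_{Y'}$. If $\omega$ denotes the time frequency, the symbol of $\G$ is $(i(\omega+b)+\Lambda\sgn\alpha)^{-1}$. Therefore
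\begin{equation}\label{eq:LGL}
\|\Lambda^{1/2}\G\Lambda^{1/2}\|_{L^2\to L^2}\le1,
\end{equation}
and $\G:Y'\to Y$ is bounded. By duality, it remains to bound
\begin{equation}\label{eq:three}
m\G m:L^2\to L^2,\qquad\G m:L^2\to Y,\qquad\G^*m:L^2\to Y.
\end{equation}

\emph{The case $p>n/2$.} Let $2/q=1-1/p$. We claim that
\begin{equation}\label{eq:cluster}
|\mathbf 1_{\{|\alpha|\le\nu\}}f|_2^2\le C\nu^{\frac n{2p}}|f|_{q'}^2\qquad\text{for all }\nu>0.
\end{equation}
This is trivial for $p=\infty$, so by interpolation it suffices to prove it for $p=n/2$. If $\nu\le E/2$, the coarea formula writes the left side as $\int_{-\nu}^\nu\|R_{\nu'}f\|_{L^2(\Sigma_{\nu'})}^2d\nu'$, and we use Lemma \ref{lem:restriction}(a) with $p_1=n/2$. If $\nu>E/2$, the set $\{|\alpha|\le\nu\}$ lies in a ball of radius $C\nu^{1/2}$, and we use the inequalities of H\"older and Hausdorff--Young.

Integrating \eqref{eq:cluster} against $|t|e^{-|t|\nu}d\nu$ gives $|e^{-|t||\alpha|/2}f|_2^2\le C|t|^{-n/(2p)}|f|_{q'}^2$. Thus every multiplier of modulus at most $e^{-|t||\alpha|}$ maps $L^{q'}_h$ to $L^q_h$ with norm at most $C|t|^{-n/(2p)}$. Consequently
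\[
|\langle m\G mf_1,f_2\rangle|\le C\iint\frac{k_1(t')k_2(t)}{|t-t'|^{n/(2p)}}\,dt\,dt',\qquad k_j(t)\triangleq|m^2(t)|_p^{1/2}|f_j(t)|_2 .
\]
The norm of $k_j$ in $L^{2r_p/(r_p+1)}(\R)$ is at most $\|f_j\|$, and $n/(2p)=1-1/r_p<1$. The Hardy--Littlewood--Sobolev inequality bounds the integral by $C\|f_1\|\|f_2\|$; for $p=\infty$ this bound is immediate. The same argument applies to $\G^*\Lambda\G=\G\Lambda\G^*$, whose kernel is $\frac12e^{-|t|\Lambda-itb}$. So $\Lambda^{1/2}\G m$ and $\Lambda^{1/2}\G^*m$ are bounded on $L^2$, which gives \eqref{eq:three}.

\emph{The case $p=n/2$, $n\ge3$.} Let $\Pi\triangleq\mathbf 1_{\{|\alpha|\le E/2\}}$ if $E>0$, and $\Pi\triangleq0$ otherwise. Where $\Pi=0$ we have $\alpha+E\le3|\alpha|$. By Lemma \ref{lem:sobolev}, $m\Lambda^{-1/2}(1-\Pi)$ is therefore bounded on $L^2$. With \eqref{eq:LGL}, this proves \eqref{eq:three} for $(1-\Pi)\G$.

We turn to $\Pi\G$, with $E>0$. Fix $p_1\in(\frac n2,\frac{n+1}2)$. Let $\Xi$ be a smooth cutoff to $|\xi|\le CE^{1/2}$ which equals $1$ on the support of $\Pi$. By Young's inequality, $|\Xi f|_{q_1}\le C|f|_{q_1}$ and $|\Xi f|_\infty^2\le CE^{n/q_1}|f|_{q_1}^2$. The weak bound on $m^2$ gives, for almost every time,
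\[
|m^2\mathbf 1_{\{m^2\le E\}}|_{p_1}\le CE^{1-\frac n{2p_1}},\qquad|m^2\mathbf 1_{\{m^2>E\}}|_1\le CE^{1-\frac n2}.
\]
Hence $|m\,\Xi f|_2^2\le CE^{1-n/(2p_1)}|f|_{q_1}^2$. Since $R_\nu=R_\nu\Xi$, Lemma \ref{lem:restriction} yields the bounds between $L^2$ spaces
\begin{equation}\label{eq:weighted}
\|R_\nu m(t')\|\le C,\qquad\|m(t)\big(U_\nu(t-t')-U_0(t-t')\big)m(t')\|\le C(|\nu|/E)^\theta .
\end{equation}
By the first bound and the coarea formula, $\Pi\G(t)m(t')$ has norm at most $C|t|^{-1/2}e^{-\mu|t|}$ on $L^2_h$. The integral of this function is $C\mu^{-1/2}$. As $\|\Pi w\|_Y\le C\mu^{1/2}\|\Pi w\|$, the operator $\Pi\G m:L^2\to Y$ is bounded. The same holds for $\Pi\G^*m$.

Finally, write
\[
\Pi\G(t)=\sgn(t)\int_0^{E/2}e^{-|t|(\nu+\mu)}U_{\nu\sgn t}(t)\,d\nu .
\]
By \eqref{eq:weighted}, replacing $U_{\nu\sgn t}$ with $U_0$ changes $m\Pi\G m$ by an operator of norm at most
\[
C\int_\R\int_0^{E/2}e^{-|t|\nu}(\nu/E)^\theta\,d\nu\,dt\le C.
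\]
After this replacement we are left with
\[
f\longmapsto m(t)R_0^*e^{-itb}\int_\R k(t-t')\,e^{it'b}R_0m(t')f(t')\,dt',\qquad k(t)\triangleq\sgn(t)\int_0^{E/2}e^{-|t|(\nu+\mu)}d\nu .
\]
Since $k$ is odd,
\[
|\hat k(\omega)|=\int_0^{E/2}\frac{2|\omega|}{\omega^2+(\nu+\mu)^2}\,d\nu\le\pi.
\]
So convolution with $k$ is bounded on $L^2(\R;L^2(\Sigma_0))$. The operators $e^{itb}$ are unitary on $L^2(\Sigma_0)$, and the first bound in \eqref{eq:weighted} completes the proof.
\end{proof}

\subsection{Returning to variable coefficients}\label{sub:patch}
We now prove Theorem \ref{thm:carleman}. Decrease $\varepsilon_0\le 1$ so that $C_0\varepsilon_0^2\le\varepsilon_1$. Choose smooth functions $\zeta_k$ on $\R\times\T$ with
\[
\sum_k\zeta_k^2=1,\qquad|\partial_t\zeta_k|\le C\tau^{3/2},\qquad|\nabla^j\zeta_k|\le C\tau^{j/2}\quad(j=1,2).
\]
We take them so that the spatial $2h$-neighborhood of $\operatorname{supp}\zeta_k$ lies in a box $Q_k$ of duration $C\tau^{-3/2}$ and side $C\tau^{-1/2}$, and so that the boxes have bounded overlap. For large $\tau$, each $Q_k$ can be identified with a box in $\R\times\R^n$. Let $\|\cdot\|_{Y,k}$ be the norm $\|\cdot\|_Y$ with the integrals restricted to $Q_k$.

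Let $P_k^0=\partial_t+\alpha_k+ib_k$ be the operator \eqref{eq:split} frozen at the center of $Q_k$. Put $P_k\triangleq P_k^0+\mu\sgn\alpha_k$, with inverse $\G_k$. By \eqref{eq:coef}, the oscillations of $c_i$, $\beta$ and $E$ on $Q_k$ are $O(\tau^{-1/2})$, $O(\tau^{1/2})$ and $O(\tau^{3/2})$, and $\operatorname{div}\beta=O(\tau)$. So, if $w$ or $\tilde w$ is supported in $\operatorname{supp}\zeta_k$, then with all norms taken on $Q_k$,
\[
|\langle(P-P_k^0)w,\tilde w\rangle|\le C\big(\tau^{-1/2}\|Dw\|\|D\tilde w\|+\tau^{1/2}\|Dw\|\|\tilde w\|+\tau^{3/2}\|w\|\|\tilde w\|\big)\le C\|w\|_{Y,k}\|\tilde w\|_{Y,k}.
\]
The product rule gives
\[
\|\zeta_kw\|_Y+\tau^{-3/4}\|[P_k^0,\zeta_k]w\|\le C\|w\|_{Y,k}.
\]
Also $|\langle\mu\sgn(\alpha_k)w,\tilde w\rangle|\le\|w\|_Y\|\tilde w\|_Y$. Define
\[
\Theta_k\triangleq P\zeta_k-\zeta_kP_k,\qquad\Theta_k'\triangleq P_k\zeta_k-\zeta_kP .
\]
For $w_k$ on $\R\times h\Z^n$ and $w$ on $\R\times\T_h$, these three bounds show that
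\[
|\langle\Theta_kw_k,w\rangle|+|\langle\Theta_k'w,w_k\rangle|\le C\|w_k\|_Y\|w\|_{Y,k}.
\]
By bounded overlap and duality,
\begin{gather}
\Big\|\sum_k\zeta_kw_k\Big\|_Y^2+\Big\|\sum_k\Theta_kw_k\Big\|_{Y'}^2\le C\sum_k\|w_k\|_Y^2,\label{eq:sum1}\\
\sum_k\|\zeta_kF\|_{Y'}^2\le C\|F\|_{Y'}^2,\qquad\sum_k\|\Theta_k'w\|_{Y'}^2\le C\|w\|_Y^2 .\label{eq:sum2}
\end{gather}

Now let $Pw=mf+F$ as in the theorem. We may assume that $f$ and $F$ are compactly supported in time. Put $w_k\triangleq\G_k(m\zeta_kf)$ and $\tilde w\triangleq\sum_k\zeta_kw_k$. Then $P\tilde w=mf+\tilde F$, where $\tilde F\triangleq\sum_k\Theta_kw_k$. Proposition \ref{prop:frozen}, with the weight $m\mathbf 1_{Q_k}$, and \eqref{eq:sum1} give $\|\tilde w\|_Y+\|\tilde F\|_{Y'}\le C\|f\|$.

Since $P(w-\tilde w)=F-\tilde F\in L^2$, the compactly supported function $w-\tilde w$ is $H^1$ in time. Lemma \ref{lem:dual} applies to it and yields
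\[
\|w\|_Y\le C\big(\|f\|+\|F\|_{Y'}+\tau^{3/4}\|\chi w\|\big).
\]
On the other hand, $\zeta_kw=\G_k(m\zeta_kf+\zeta_kF+\Theta_k'w)$. By Proposition \ref{prop:frozen} and \eqref{eq:sum2},
\[
\|mw\|^2=\sum_k\|m\zeta_kw\|^2\le C\big(\|f\|^2+\|F\|_{Y'}^2+\|w\|_Y^2\big).
\]
The last two inequalities prove \eqref{eq:carleman}. \qed

\section{Observability, controllability and optimality}\label{sec:control}

In Sections \ref{sub:obs} and \ref{sub:contr}, $p$ is admissible and, almost surely,
\begin{equation}\label{eq:hyp}
|a_{1i}|\le M,\qquad[a_2]_p\le M,\qquad[a_3^2]_p\le M,\qquad\text{and also }[a_2]_p\le\eta_0\text{ if }p=n/2.
\end{equation}
The number $\eta_0=\eta_0(n,p,G_0,\gamma_0)>0$ is fixed in the proofs of Lemmas \ref{lem:energy} and \ref{lem:step}. The constants $C,c,h_0$ depend only on $n,p,G_0,\gamma_0,M,T$. The adjoint of \eqref{eq:system} is
\begin{equation}\label{eq:adjoint}
dz+Lz\,dt=\Big(\sum_ia_{1i}A_iD_iz-a_2z-a_3Z\Big)dt+Z\,dB(t)\ \text{ in }(0,T)\times\M,\qquad z(T)=z_T,
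\end{equation}
where $z_T\in L^2_{\mathcal F_T}(\Omega;L^2_h(\M))$.

For fixed $h$, the integral $\int_0^T(1+|a_2|_\infty+|a_3|_\infty^2)dt$ has a deterministic bound. The usual contraction argument, with exponential weights built from this integral, therefore applies to \eqref{eq:system} and \eqref{eq:adjoint}; see \cite{EH} for the backward equation. Both equations have unique solutions, and $\E\sup_t|y|_2^2$, $\E\sup_t|z|_2^2$ and $\E\|Z\|^2$ are bounded in terms of the data. It\^o's formula gives
\begin{equation}\label{eq:duality}
\E(y(T),z_T)-\E(y_0,z(0))=\E\langle\chi u,z\rangle+\E\langle v,Z\rangle .
\end{equation}

\subsection{Observability of the backward equation}\label{sub:obs}

\begin{theorem}\label{thm:obs}
Under \eqref{eq:hyp} and for $h\le h_0$, every solution of \eqref{eq:adjoint} satisfies
\[
\E|z(0)|_2^2\le C\big(\E\|\chi z\|^2+\E\|Z\|^2+e^{-c/h^2}\E|z_T|_2^2\big).
\]
\end{theorem}

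We first consider the deterministic equation, with time reversed,
\begin{equation}\label{eq:det}
\partial_tz-Lz-Vz-\sum_iW_iA_iD_iz=0\quad\text{in }(0,T)\times\M .
\end{equation}
Here $W_i$ and $V$ satisfy the bounds imposed on $a_{1i}$ and $a_2$ in \eqref{eq:hyp}. On a given time interval, let $\mathcal N(z)^2\triangleq\sup_t|z(t)|_2^2+\|Dz\|^2$. Lemma \ref{lem:sobolev} and H\"older's inequality give
\begin{equation}\label{eq:mz}
\|mz\|\le C[m^2]_p^{1/2}\mathcal N(z).
\end{equation}
The following energy estimate is proved in Appendix \ref{app:energy}.

\begin{lemma}\label{lem:energy}
Let $z$ solve \eqref{eq:det} on $[t_0,t_1]\subset[0,T]$ with right-hand side $mf+F$, where $[m^2]_p\le1$. Then $\mathcal N(z)\le C(|z(t_0)|_2+\|f\|+\|F\|)$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $b_0\triangleq e^\lambda$. There are $\ell_0,\tau_1>0$, independent of $h$, with the following property. Let $\tau_1\le\tau\le\varepsilon_0/h$ and $I=[t_0,t_0+\ell_0/\tau]\subset[0,T]$, and suppose that $[V\mathbf 1_I]_p\le\eta_0$. Then every solution of \eqref{eq:det} satisfies
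\[
e^{-3b_0\tau}|z(t_0+\ell_0/\tau)|_2^2\le\int_I|\chi z|_2^2\,dt+e^{-9b_0\tau}|z(t_0)|_2^2 .
\]
\end{lemma}

\begin{proof}
Extend $z$ to $\T_h$ as an odd function of each variable, and $V$ as an even one. Extend $W_i$ so that it is odd in $x_i$ and even in the other variables. Put $V=W_i=0$ on the reflecting hyperplanes. Then \eqref{eq:det} holds on $\T_h$, and $[V\mathbf 1_I]_p\le2^{n/p}\eta_0\le4\eta_0$ there.

Fix cutoffs with values in $[0,1]$: a function $\vartheta\in C_c^\infty(\frac14,\frac34)$ equal to $1$ on $[\frac13,\frac23]$, and a function $\zeta\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$. Evaluate both at $(t-t_0)\tau/\ell_0$. Then $g\triangleq5b_0\tau\vartheta$ satisfies \eqref{eq:weight} if $\ell_0$ is large enough.

Let $w\triangleq\zeta e^\Phi z$ and $m^2\triangleq|V|\mathbf 1_I/(4\eta_0)$. We have $Pw=mf+F$, where
\[
f=4\eta_0\sgn(V)\,mw,\qquad F=\sum_iW_ie^\Phi A_iD_i(e^{-\Phi}w)+(\partial_t\zeta)e^\Phi z .
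\]
The sum in $F$ has $L^2$ norm at most $C(\|Dw\|+\tau\|w\|)\le C\tau^{1/4}\|w\|_Y$. On the support of $\partial_t\zeta$ we have $\Phi\le b_0\tau$. Hence
\[
\|F\|_{Y'}\le C\tau^{-1/2}\|w\|_Y+C\tau^{1/4}e^{b_0\tau}\|z\mathbf 1_I\|.
\]
In \eqref{eq:carleman} we absorb $\|f\|=4\eta_0\|mw\|$ by taking $\eta_0$ small, in terms of the constant of Theorem \ref{thm:carleman} only. We absorb $\tau^{-1/2}\|w\|_Y$ by taking $\tau_1$ large. Now $\Phi\le6b_0\tau$ everywhere, and $\Phi\ge5b_0\tau$ on the middle third $I'$ of $I$. Thus
\[
e^{5b_0\tau}\|z\mathbf 1_{I'}\|\le Ce^{6b_0\tau}\|\chi z\mathbf 1_I\|+Ce^{b_0\tau}\|z\mathbf 1_I\|.
\]
By Lemma \ref{lem:energy},
\[
|z(t_0+\ell_0/\tau)|_2^2\le C\tau e^{2b_0\tau}\|\chi z\mathbf 1_I\|^2+Ce^{-8b_0\tau}|z(t_0)|_2^2.
\]
This gives the claim for $\tau_1$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
\emph{Step 1: the deterministic inequality.} Divide $[0,T]$ into $\lceil(M/\eta_0)^{r_p}\rceil$ equal intervals if $p>n/2$, and leave it undivided if $p=n/2$. Let $T_*$ be the length of these intervals. On one of them, say $[t_1-T_*,t_1]$, we have $[V]_p\le\eta_0$.

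We use a telescoping argument as in \cite{Mi}, and continue it with a constant parameter once the value $\varepsilon_0/h$ is reached. Increase $\tau_1$ so that $\tau_1\ge4\ell_0/T_*$, and let $h\le\varepsilon_0/\tau_1$. Define
\[
\tau_k\triangleq\min\{2^{k-1}\tau_1,\varepsilon_0/h\},\qquad t_{k+1}\triangleq t_k-\frac{\ell_0}{\tau_k},\qquad k_*\triangleq\Big\lfloor\frac{\varepsilon_0T_*}{2\ell_0h}\Big\rfloor .
\]
Then $t_1-t_{k_*+1}\le2\ell_0/\tau_1+k_*\ell_0h/\varepsilon_0\le T_*$. Put $H_k\triangleq e^{-3b_0\tau_k}|z(t_k)|_2^2$. Since $\tau_{k+1}\le2\tau_k$, Lemma \ref{lem:step} gives
\[
H_k\le\int_{t_{k+1}}^{t_k}|\chi z|_2^2\,dt+e^{-3b_0\tau_k}H_{k+1},\qquad1\le k\le k_* .
\]
All but $O(|\log h|)$ of the $\tau_k$ equal $\varepsilon_0/h$, so $\sum_{k\le k_*}\tau_k\ge c/h^2$ for small $h$. Iterating, and using Lemma \ref{lem:energy} at both ends, we find that solutions of \eqref{eq:det} satisfy
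\begin{equation}\label{eq:detobs}
|z(T)|_2^2\le C\big(\|\chi z\|^2+e^{-c/h^2}|z(0)|_2^2\big).
\end{equation}

\emph{Step 2: removing the noise.} We shall apply \eqref{eq:detobs} path by path, so it does not matter that the interval in Step 1 depends on the whole path of the potential. A samplewise reduction on the control side, for bounded coefficients, is developed in \cite{LW2}.

Let $(z,Z)$ solve \eqref{eq:adjoint}, and put $X(t)\triangleq\int_0^tZ\,dB$. Define the non-adapted process
\[
z^1(t)\triangleq-\int_t^Te^{(t'-t)L}Z(t')\,dB(t')=X(t)-e^{(T-t)L}X(T)+\int_t^TLe^{(t'-t)L}X(t')\,dt' .
\]
Take coordinates in an orthonormal eigenbasis of the negative operator $L$. The second expression gives $|z^1_j(t)|\le2\sup_{t'}|X_j(t')|$. By Doob's inequality, $\E\sup_t|z^1|_2^2\le16\,\E\|Z\|^2$. The first expression and It\^o's isometry give $\E\langle-Lz^1,z^1\rangle\le\frac12\E\|Z\|^2$. Thus
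\begin{equation}\label{eq:z1}
\E\,\mathcal N(z^1)^2\le C\,\E\|Z\|^2 .
\end{equation}
Moreover $\partial_t(z^1-X)=-Lz^1$ and $z^1(T)=0$. So, almost surely, $\tilde z\triangleq z-z^1$ is absolutely continuous, $\tilde z(T)=z_T$, and
\[
\partial_t\tilde z+L\tilde z-\sum_ia_{1i}A_iD_i\tilde z+a_2\tilde z=\sum_ia_{1i}A_iD_iz^1-a_2z^1-a_3Z .
\]
Let $m^2\triangleq(|a_2|+a_3^2)/(4M)$, so that $[m^2]_p\le1$. The right side equals $F+mf$, with $\|F\|\le C\|Dz^1\|$ and $|f|\le C(m|z^1|+|Z|)$. Let $z^0$ be the pathwise solution with zero right side and $z^0(T)=z_T$. Lemma \ref{lem:energy}, with time reversed, and \eqref{eq:mz} give
\[
\sup_t|z-z^0|_2\le C\big(\mathcal N(z^1)+\|Z\|\big).
\]
Applying \eqref{eq:detobs} to $z^0(T-\cdot)$, we obtain almost surely
\[
|z(0)|_2^2\le C\big(\|\chi z\|^2+e^{-c/h^2}|z_T|_2^2+\mathcal N(z^1)^2+\|Z\|^2\big),
\]
with deterministic constants. We conclude by taking expectations and using \eqref{eq:z1}.
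\end{proof}

\subsection{Controllability of the forward equation}\label{sub:contr}

\begin{theorem}\label{thm:control}
Let $p$ be admissible and $M>0$. There is $c>0$ such that, with $\phi(h)=e^{-c/h^2}$, system \eqref{eq:system} is $\phi$-null controllable uniformly on the coefficients satisfying \eqref{eq:hyp}.
\end{theorem}

\begin{proof}
We use the penalized duality argument, as in \cite{LPP}. The quadratic form
\[
\mathcal Q(z_T)\triangleq\E\big(\|\chi z\|^2+\|Z\|^2+\phi(h)|z_T|_2^2\big)
\]
is continuous and coercive. Let $z_T^*$ minimize $\frac12\mathcal Q(z_T)+\E(y_0,z(0))$, and let $(z^*,Z^*)$ be the corresponding solution of \eqref{eq:adjoint}. Take $u=\chi z^*$ and $v=Z^*$. Comparing the Euler--Lagrange equation with \eqref{eq:duality} gives $y(T)=-\phi(h)z_T^*$. The same equation and Theorem \ref{thm:obs} give
\[
\mathcal Q(z_T^*)=-\E(y_0,z^*(0))\le C|y_0|_2\,\mathcal Q(z_T^*)^{1/2}.
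\]
Therefore $\E\|u\|^2+\E\|v\|^2+\phi(h)^{-1}\E|y(T)|_2^2=\mathcal Q(z_T^*)\le C|y_0|_2^2$.
\end{proof}

If $2/r+n/p\le2$, then $r\ge r_p$, so $[a_2]_p\le T^{1/r_p-1/r}\|a_2\|_{L^r(0,T;L^p_h)}$. The positive assertions of Theorem \ref{thm:main} follow.

\subsection{Optimality of the exponents}
In this subsection $\gamma_i=1$ and $a_{1i}=a_3=0$.

\begin{proof}[Proof of the negative assertions of Theorem \ref{thm:main}]
Suppose that Definition \ref{def} holds with a bounded $\phi$. By \eqref{eq:duality}, deterministic solutions of \eqref{eq:adjoint} with $Z=0$ then satisfy
\begin{equation}\label{eq:necessary}
|z(0)|_2^2\le C\big(|z_T|_2^2+\|z\|^2\big).
\end{equation}
Let $x_0$ be a node closest to the center of $G$, and let $V\triangleq\kappa h^{-2}\mathbf 1_{\{x_0\}}$. Let $\nu_h$ be the largest eigenvalue of $L+V$. It has an eigenfunction $e_h\ge0$ with $|e_h|_2=1$.

If $(n,r,p)\ne(2,\infty,1)$, take $\kappa=2n+1$. Testing with $\mathbf 1_{\{x_0\}}$ gives $\nu_h\ge h^{-2}$. If $(n,r,p)=(2,\infty,1)$, take $\kappa=M$ and test with
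\[
f(x)=\min\Big\{1,\ \frac{2}{|\log h|}\log_+\frac{\sqrt h}{|x-x_0|}\Big\}.
\]
Here $(Vf,f)=M$, $|Df|_2^2\le C/|\log h|$ and $|f|_2^2\le Ch$, so $\nu_h\ge c/h$ for small $h$.

In both cases $\delta\triangleq|\log h|^2/\nu_h$ tends to $0$. The potential $a_2\triangleq V\mathbf 1_{(0,\delta)}(t)$ has norm $\kappa h^{n/p-2}\delta^{1/r}$ in $L^r(0,T;L^p_h)$. This tends to $0$ if $2/r+n/p>2$, and it equals $\kappa$ if $(r,p)=(\infty,n/2)$. So $a_2$ lies in the prescribed ball for small $h$ in every case under consideration.

Let $z$ solve $\partial_tz+Lz+a_2z=0$ with $z(\delta)=\prod_i\sin(\pi x_i)$. On $[\delta,T]$ we have $|z|_2\le e^{n\pi^2T}$. Since $z(\delta)\ge h^n$ on $\M$ and $\max e_h\ge1$,
\[
|z(0)|_2\ge e^{\nu_h\delta}(z(\delta),e_h)\ge h^{2n}e^{|\log h|^2}\longrightarrow\infty .
\]
The function $|z(t)|_2^2$ is convex on $[0,\delta]$, so $\|z\|^2\le\delta|z(0)|_2^2+C$. This contradicts \eqref{eq:necessary}.
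\end{proof}

These examples make the free equation unstable. Below $n/2$, assuming stability does not help.

\begin{proposition}\label{prop:stable}
Let $1\le p<n/2$ and $0<\theta<1-2p/n$, and suppose that $G_0$ is not dense in $G$. For small $h$ there are a deterministic, time-independent potential $a_2$ and a datum with $|y_0|_2=1$ such that:
\begin{enumerate}
\item[(a)] $L+a_2\le0$, and $|a_2|_p\to0$ as $h\to0$;
\item[(b)] every pair $(u,v)$ for which $\E|y(T)|_2^2\le1/4$ satisfies $\E\|u\|^2\ge\exp(h^{-\theta})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose nodes $x^0$ whose distance from $G_0\cup\partial G$ is bounded below. With $R\triangleq h^{-\theta}$, define on $h\Z^n$
\[
f(x)\triangleq\max\Big\{1,\ \exp\Big(R-\frac1h\sum_i|x_i-x^0_i|\Big)\Big\},\qquad a_2\triangleq-\frac1f\sum_iD_i^2f .
\]
The values of $f$ at neighboring nodes differ by a factor at most $e$, so $|a_2|\le Ch^{-2}$. Both $a_2$ and $f-1$ are supported within distance $(R+1)h$ of $x^0$. Hence $|a_2|_p\le Ch^{(1-\theta)n/p-2}\to0$. The ground state identity
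\[
-((L+a_2)y,y)=h^{n-2}\sum_{\text{edges }\{x,x'\}}f(x)f(x')\Big(\frac{y(x)}{f(x)}-\frac{y(x')}{f(x')}\Big)^2
\]
completes the proof of (a).

Let $y_0\triangleq(f-1)/|f-1|_2$. We have $\chi y_0=0$, $(L+a_2)(f-1)=-a_2$ and $|f-1|_2\ge h^{n/2}(e^R-1)$. Thus $|(L+a_2)y_0|_2\le Ch^{-2-n/2}e^{-R}$. The mean $\bar y\triangleq\E y$ solves $\partial_t\bar y=(L+a_2)\bar y+\chi\E u$, so by (a) it satisfies $|\bar y|_2\le1+(T\E\|u\|^2)^{1/2}$. If $\E|y(T)|_2^2\le1/4$, then
\[
\tfrac12\le(y_0-\bar y(T),y_0)=-\int_0^T(\bar y,(L+a_2)y_0)\,dt\le Ch^{-2-n/2}e^{-R}\big(1+(\E\|u\|^2)^{1/2}\big).
\]
This gives (b) for small $h$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

Theorem \ref{thm:main} settles the question for all mixed Lebesgue classes of potentials. At $(r,p)=(\infty,n/2)$ with $n\ge3$, it does not give the largest admissible radius. We have not determined the best constant $c$ in $\phi(h)=e^{-c/h^2}$ either.

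The convection coefficient was assumed bounded. Scaling suggests the condition $[a_{1i}^2]_p\le M$ with $p>n/2$, but \eqref{eq:carleman} does not absorb such a term. We do not know whether that condition suffices on the mesh.

Far below the threshold, the example \eqref{eq:kavian} produces an obstruction that no cost can overcome. Let $n\ge4$ and $k=\lfloor n/2\rfloor$. Consider the eigenfunction $y_0=\prod_{j\le k}\Psi(x_{2j-1},x_{2j})$ of the Laplacian, multiplied by $\sin(\pi x_n)$ if $n$ is odd. Its eigenvalue is $O(h^{-2})$, and its support has measure at most $h^k$. A potential that is constant on this support, and zero elsewhere, makes $y_0$ stationary, and it is bounded in $L^p_h$ for $p\le k/2$. If $a_{1i}=a_3=0$ and $G_0$ misses $\{x_1=x_2\}$, then $\E|y(T)|_2^2\ge|y_0|_2^2$ for all controls. It would be interesting to know the largest $p$ for which this can happen.

\appendix

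\section{Restriction estimates on the mesh}\label{app:restriction}

We prove Lemma \ref{lem:restriction} using two results from \cite{St}.

The first is the Stein--Tomas theorem \cite[Ch.~IX, \S2]{St}. If $\Sigma\subset\R^n$ is a smooth compact hypersurface with nonvanishing Gaussian curvature and $q\ge2(n+1)/(n-1)$, then $\|\widehat{f\,dS}\|_{L^q(\R^n)}\le C\|f\|_{L^2(\Sigma)}$. The constant is uniform over smooth compact families of such surfaces.

The second is van der Corput's lemma \cite[Ch.~VIII, \S2.2]{St}. Suppose that a fixed derivative of order $k\ge1$ of a real phase $\Gamma$ is bounded away from zero on a ball supporting a smooth amplitude $a$. Then $|\int e^{iR\Gamma}a|\le CR^{-1/k}$. The constant depends only on the ball, the lower bound, $\|\Gamma\|_{C^{k+1}}$ and $\|a\|_{C^1}$.

\subsection{Scaling}
The change of variables $x\mapsto\sqrt E\,x$ accounts for the factor $E^{n/(2p_1)-1}$. It reduces the lemma to $E=1$ and $h\le\sqrt{\varepsilon_1}$. Since $\alpha+1\ge c|\xi|^2$, all the $\Sigma_\nu$ then lie in a fixed ball. On this ball, $\alpha$ is smooth in $(h,c_1,\dots,c_n,\xi)$ up to $h=0$, where it equals $\sum_jc_j\xi_j^2-1$. For $\varepsilon_1$ small, the $\Sigma_\nu$ thus belong to a smooth compact family of radial graphs with nonvanishing curvature. The members of this family with $h=0$ are ellipsoids.

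\subsection{Proof of (a)}
The condition on $p_1$ means that $q_1>2(n+1)/(n-1)$. The case $q_1=\infty$ is immediate. Otherwise, $F=R_\nu^*f$ is defined on all of $\R^n$, and $\|F\|_{L^{q_1}(\R^n)}\le C\|f\|_{L^2(\Sigma_\nu)}$ by the Stein--Tomas theorem. Its spectrum lies in a fixed ball, so $F=F*\varrho$ for a fixed Schwartz function $\varrho$. Hence $|F|^{q_1}\le C|F|^{q_1}*|\varrho|$. Since $h^n\sum_{x\in h\Z^n}|\varrho(x-x')|\le C$ for all $x'$, summation over the mesh gives $|F|_{q_1}\le C\|F\|_{L^{q_1}(\R^n)}$. By duality, this proves (a).

\subsection{Proof of (b)}
Define
\[
\Gamma_h(\xi)\triangleq\Big(\xi_j,\ \frac{h\xi_j-\sin(h\xi_j)}{h^3}\Big)_{1\le j\le n}\in\R^{2n}.
\]
This map is smooth up to $h=0$, where $\Gamma_0(\xi)=(\xi_j,\xi_j^3/6)_j$. For any $t,x,\beta$, we can write $x\cdot\xi-tb(\xi)=\eta\cdot\Gamma_h(\xi)$ with $\eta\in\R^{2n}$ independent of $\xi$. So the convolution kernel of $U_\nu(t)$ at $x$ is
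\[
F_\nu(\eta)\triangleq\int_{\Sigma_\nu}e^{i\eta\cdot\Gamma_h}.
\]

For $\eta=(\eta',\eta'')\neq0$, the function $\eta\cdot\Gamma_0$ is not constant on the ellipsoid $\{\sum_jc_j\xi_j^2=1+\nu\}$. Indeed, it is odd, so if it were constant it would vanish there. By homogeneity, the cubic polynomial
\[
(\eta'\cdot\xi)\sum_ic_i\xi_i^2+\frac{1+\nu}6\sum_j\eta_j''\xi_j^3
\]
would then vanish identically. The coefficients of $\xi_i^2\xi_j$ with $i\ne j$ give $\eta'=0$, and then $\eta''=0$.

The ellipsoid is connected and analytic. Hence at each of its points, in local coordinates, some derivative of $\eta\cdot\Gamma_0$ of positive order is nonzero. This is an open condition on the point and on $(\eta/|\eta|,c_1,\dots,c_n,\nu,h)$. By compactness, after decreasing $\varepsilon_1$, finitely many neighborhoods suffice. On each of them a fixed derivative, of order at most some $k=k(n,\gamma_0)$, is bounded away from zero. A partition of unity and van der Corput's lemma give
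\[
|F_\nu(\eta)|\le C(1+|\eta|)^{-1/k}.
\]
Parametrizing $\Sigma_\nu$ over the unit sphere also gives $|\partial_\nu F_\nu(\eta)|\le C(1+|\eta|)$. Therefore
\[
|F_\nu(\eta)-F_0(\eta)|\le C\min\big\{|\nu|(1+|\eta|),\ (1+|\eta|)^{-1/k}\big\}\le C|\nu|^{1/(k+1)} .
\]
This is (b) for $q_1=\infty$. For finite $q_1$, choose $q_2$ with $2(n+1)/(n-1)<q_2<q_1$. By (a), the operators $U_\nu(t):L_h^{q_2'}\to L_h^{q_2}$ are uniformly bounded. The Riesz--Thorin theorem concludes the proof. \qed

\section{Technical steps for the cross-product}\label{app:cross}

We prove Lemma \ref{lem:cross}. In this appendix, $C$ and the constants in $O(\cdot)$ do not depend on $\lambda$, provided that $\tau\ge\tau_0(\lambda)$ and $\tau h\le\varepsilon_0(\lambda)$. We write $J=J(w)$.

The function $\sigma_i$ differs from $s\,\partial_i\psi$ by at most $C_\lambda\tau h$ in $C^1$. Also $|h\sigma_i|\le C_\lambda\varepsilon_0$ and $|g'|\le s^2$. Taylor's formula and the Lipschitz bound on $\gamma$ give
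\begin{equation}\label{eq:expansions}
\begin{aligned}
c_i&=\gamma_i+O(\lambda^{-1}),&D_jc_i&=O(1),\\
\beta_j&=s\gamma_j\partial_j\psi+O(\lambda^{-1}s),&D_i\beta_j&=\lambda s\gamma_j\partial_i\psi\,\partial_j\psi+O(s),\\
E&=O(s^2),&D_jE&=2\lambda s^2\rho\,\partial_j\psi+O(s^2).
\end{aligned}
\end{equation}
Since $h\le\varepsilon_0(\lambda)$, these relations remain true when the factors on the right are evaluated at points at distance $O(h)$. We may also assume that $\lambda s^2h^2\le1$. Grouping the terms of \eqref{eq:K} by edges gives, for any mesh functions $\kappa$ and $f$,
\begin{equation}\label{eq:edge}
\langle\kappa f,K_\beta f\rangle=-\sum_j\iint\beta_j\,D_j\kappa\,f^{+j}f^{-j}.
\end{equation}
We write $2\langle Sw,\partial_tw+K_\beta w\rangle=I_0+I_1+I_2$, where
\[
I_0\triangleq2\langle Sw,\partial_tw\rangle,\qquad I_1\triangleq-2\langle Ew,K_\beta w\rangle,\qquad I_2\triangleq2\sum_i\langle c_iD_iw,D_iK_\beta w\rangle .
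\]

\subsection{Estimate of $I_0$ and $I_1$}
Only $g'$ depends on time in $S$, so $I_0=\iint g''w^2\ge-J$. For $I_1$ we use \eqref{eq:edge}, the identity $w^{+j}w^{-j}=A_j(w^2)-\frac{h^2}2|D_jw|^2$, and
\[
\beta_jD_jE=2\lambda s^3\rho\,\gamma_j|\partial_j\psi|^2+O(s^3).
\]
Summing over $j$ and using $\lambda s^2h^2\le1$, we obtain $I_1\ge4\lambda\iint\rho^2s^3w^2-CJ$.

\subsection{Estimate of $I_2$}
By \eqref{eq:product}, $D_iK_\beta w=K_{A_i\beta}D_iw+K_{D_i\beta}A_iw$. Using the second form of \eqref{eq:K} in the last term, we get $I_2=I_{21}+I_{22}+I_{23}$, where
\begin{gather*}
I_{21}\triangleq2\sum_i\langle c_iD_iw,K_{A_i\beta}D_iw\rangle,\qquad I_{22}\triangleq4\sum_{i,j}\langle c_iD_iw,A_j(D_i\beta_j\,A_iD_jw)\rangle,\\
I_{23}\triangleq2\sum_i\langle c_iD_iw,D_i(\operatorname{div}\beta)\,A_iw\rangle .
\end{gather*}
Identity \eqref{eq:edge}, applied with $\kappa=c_i$ and with $A_i\beta$ in place of $\beta$, gives $I_{21}=O(J)$.

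In $I_{22}$ we expand the averages. Each term is a product of values of $D_iw$ and $D_jw$ at points at distance at most $h$. Put $w_i\triangleq s^{1/2}\gamma_i\partial_i\psi\,D_iw$. By \eqref{eq:expansions},
\[
I_{22}=4\lambda\sum_{i,j}\langle w_i,A_jA_iw_j\rangle+O(J)=4\lambda\Big\|\sum_iA_iw_i\Big\|^2+O(J)\ge-CJ .
\]

In $I_{23}$ we write $\operatorname{div}\beta=\lambda s\rho+\kappa$ with $\kappa=O(s)$. The function $\lambda s\rho$ has Lipschitz constant at most $C_\lambda\tau$, so it contributes at most $C_\lambda\tau\|Dw\|\|w\|\le C_\lambda\tau^{-1}J\le J$. We avoid differentiating $\kappa$ by using $D_i\kappa\,A_iw=D_i(\kappa w)-A_i\kappa\,D_iw$. Its contribution then equals
\[
2\langle Sw+Ew,\kappa w\rangle-2\sum_i\iint c_iA_i\kappa\,|D_iw|^2\ge-\tfrac12\|Sw\|^2-CJ .
\]
Adding these bounds proves the first inequality of the lemma.

\subsection{Estimate of the gradient}
Testing $Sw$ with $sw$ gives
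\[
\sum_i\iint c_iA_is\,|D_iw|^2=\langle Sw+Ew,sw\rangle-\sum_i\iint c_iD_is\,A_iw\,D_iw .
\]
Since $s\ge\tau$, the right side is at most $\tau^{-1}\|Sw\|^2+C\iint s^3w^2+C_\lambda\tau^{-1}J$. For large $\tau$ the last term is absorbed, and the second inequality follows. \qed

\section{Proofs of the intermediate results}\label{app:energy}

\subsection{Proof of Lemma \ref{lem:sobolev}}
Let $F$ be the piecewise multilinear interpolant of $|f|$. By convexity, $\|F\|_{L^2(\R^n)}\le|f|_2$ and $\|\nabla F\|_{L^2(\R^n)}\le|Df|_2$. On the cell $x+[-\frac h2,\frac h2)^n$ we have $F\ge2^{-n}|f(x)|$. Extending $V$ as a constant on each cell, we get
\[
\int|V||f|^2\le4^n\int_{\R^n}|V|F^2dx.
\]
For $p>n/2$ we conclude by H\"older's inequality and the Gagliardo--Nirenberg inequality
\[
\|F\|_{L^q}\le C\|F\|_{L^2}^{1/r_p}\|\nabla F\|_{L^2}^{1-1/r_p},\qquad 2/q=1-1/p.
\]
For $p=n/2$ and $n\ge3$, we use H\"older's inequality in Lorentz spaces and the embedding $\|F\|_{L^{2n/(n-2),2}}\le C\|\nabla F\|_{L^2}$ of \cite{Pe}. \qed

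\subsection{Proof of Lemma \ref{lem:energy}}
Lemma \ref{lem:sobolev} and Young's inequality give
\[
\int|V|z^2+\sum_i|(W_iA_iD_iz,z)|\le\frac1{2\gamma_0}|Dz|_2^2+k(t)|z|_2^2 .
\]
Here $k=C(1+|V|_p^{r_p})$ if $p>n/2$. If $p=n/2$, we may take $k=C$, provided that $\eta_0$ is small in terms of $n$ and $\gamma_0$. In both cases $\int_0^Tk\,dt\le C$. We test the equation with $z$ and apply Gronwall's lemma, obtaining
\[
\mathcal N(z)^2\le C\big(|z(t_0)|_2^2+\|f\|\|mz\|+\|F\|\|z\|\big).
\]
By \eqref{eq:mz}, $\|mz\|+\|z\|\le C\mathcal N(z)$, and the lemma follows. \qed

\end{document}
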